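\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\add}{\mathsf{add}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the gain that control barrier functions need to inherit stability from projected dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety filter built from Control Barrier Functions (CBFs) approaches a Projected Dynamical System (PDS) as its gain grows. This suggests a design rule: verify that the PDS is stable, and take the gain large. We prove that the gain this rule needs has no computable bound in terms of the size of the data. This holds for Hurwitz linear systems of one fixed dimension, with full actuation, a cube as safe set, one affine CBF per face, a common gain and the identity as cost matrix. From any Turing machine we construct such a system with two properties. For every gain up to the running time of the machine, an open set of initial conditions fails to converge to the origin. Yet, if the machine halts, the PDS is globally exponentially stable on the cube, and so is the filtered system at all sufficiently large gains. It follows that the existence of a stabilizing gain is undecidable in this class. The construction exploits a difference that no finite gain removes: trajectories of a PDS can merge, while those of the filtered system cannot.
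\end{abstract}

\section{Introduction}
A safety filter corrects a stabilizing controller, by solving a Quadratic Program (QP), so that the state remains in a safe set. When the constraints of the QP come from Control Barrier Functions (CBFs) \cite{ames}, the designer selects a cost matrix and a gain $a>0$, which limits how fast the state may approach the boundary. Safety does not depend on this selection. Stability does: the filter can create equilibria, limit cycles and unbounded trajectories \cite{reis,mestres25}.

Delimpaltadakis and Heemels \cite{DH} proposed to study this problem through Projected Dynamical Systems (PDSs) \cite{NZ}, in which the vector field is corrected only on the boundary. They showed that the filtered system is a perturbation of a PDS, with an explicit perturbation bound that vanishes as $a\to\infty$. Robust stability of the PDS should therefore pass to the filtered system once $a$ exceeds some threshold $a_{\mathrm{stable}}$. They sketched this method for a cost matrix that makes the PDS contracting, without computing the threshold. To use the method for stable PDSs in general, one has to know how large $a_{\mathrm{stable}}$ can be.

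\subsection*{Contributions}
We answer this question for linear systems $\dot x=Ax+u$ with $A$ Hurwitz, the safe set $[-1,1]^n$, one affine CBF per face with a common gain, and the identity as cost matrix. In this class a threshold exists whenever the PDS is globally exponentially stable (Proposition \ref{prop:transfer}).

Our main result, Theorem \ref{thm:main}, shows that the threshold can exceed the running time of any halting Turing machine, for a matrix $A$ that is computed from the description of the machine. The dimension $n$ is the same for all machines. Thus, among integer matrices with entries bounded by $N$ and a globally exponentially stable PDS, the gain needed is not bounded by any computable function of $N$ (Corollary \ref{cor:bound}).

The loss of stability occurs at \emph{every} gain up to the running time, so it cannot be avoided by choosing a small or intermediate gain. It affects an \emph{open set} of initial conditions, so almost global convergence is lost too. For a halting machine it involves \emph{no undesired equilibrium}. As a consequence of the theorem, no algorithm decides whether a stabilizing gain exists (Corollary \ref{cor:tuning}). The lower bound also applies to antiwindup approximations of PDSs (Remark \ref{rem:aw}).

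\subsection*{Related work}
For a single CBF, \cite{DCH} proves convergence of trajectories to those of the PDS, and observes that practical stability is inherited. Equilibria do not depend on the gain \cite{chen}, and \cite{mestres25} gives conditions under which a large gain excludes limit cycles in the plane. For linear systems with affine CBFs, \cite{mestres26,mousavi} give spectral tests and sufficient matrix inequalities for global stability, and \cite{kiss} studies planar regions of attraction. Our systems belong to the class of \cite{mousavi}. For vector fields that are strongly monotone in the metric of the QP, global stability is proved in \cite{AC}. These works do not bound from below the gain needed when the PDS is stable.

Undecidability of stability is known for discrete-time saturated linear systems \cite{BBKT}, and has recently been proved for polynomial vector fields \cite{korda,SLL}. See also \cite{BK}, which uses a differential equation with ReLU nonlinearities and a shutdown mechanism. Such results concern one system at a time. Here we must separate two systems that are extremely close to each other, by making the PDS converge from everywhere while the filtered system oscillates on an open set.

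Several tools in the proof are borrowed. The use of mortal machines in stability questions is from \cite{BBKT}. Lemma \ref{lem:mortal} is a version of Hooper's recursive construction \cite{hooper,KO}, combined with Bennett's undoing of computations \cite{bennett}; we prove the form that we need. The affine encoding of stacks goes back to \cite{moore}, and the clocked use of two register banks to \cite{branicky}. The new ingredients are a realization that is exact for the PDS and accurate to $O(e^{-a})$ for the filter, and a restart mechanism that only the filter can use more than once.

\section{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\one$ for the vector of ones and $s^\pm=\max\{\pm s,0\}$. The map $\sat$ clips each coordinate to $[-1,1]$. A \emph{box} is a product of nondegenerate compact intervals, and $N_{\mathcal B}(z)$ is the normal cone of a box $\mathcal B$ at $z$.

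Let $a\in(0,\infty]$. For $x$ in an interval $[l,r]$ and $s\in\real$, define
\[
\pi_a(x,s):=\text{the point of }[-a(x-l),\,a(r-x)]\text{ nearest to }s,
\]
with $\infty\cdot0=0$. On a box $\mathcal B$ we apply $\pi_a$ coordinatewise, and consider systems
\begin{equation}\label{eq:affine}
\dot z=\pi_a(z,Mz+b),\qquad z\in\mathcal B.
\end{equation}
For $a<\infty$ the right-hand side is Lipschitz and $\mathcal B$ is forward invariant. For $a=\infty$, \eqref{eq:affine} is a PDS, equivalent to $\dot z\in Mz+b-N_{\mathcal B}(z)$. It has a unique absolutely continuous forward solution from each point of $\mathcal B$, and this solution depends continuously on the point \cite{NZ,brogliato}. Solutions are uniformly Lipschitz in time, and locally uniform limits of solutions are solutions. A solution is \emph{entire} if it is defined on all of $\real$. Relations involving derivatives are understood almost everywhere.

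\section{Safety Filters and Projected Dynamical Systems on a Cube}
Let $A\in\real^{n\times n}$ be Hurwitz. The safe set is $\Sset=[-1,1]^n$, described by the CBFs $h_i^\pm(x)=1\pm x_i$. Filtering the nominal system $\dot x=Ax$ with gain $a\in(0,\infty)$ gives
\begin{equation}\label{eq:cbf}
\dot x=\left\{\begin{aligned}\argmin_\mu\quad&\|\mu-Ax\|^2\\
\mathrm{s.t.}\quad&\nabla h_i^\pm(x)^\top\mu+a\,h_i^\pm(x)\ge0,\quad i=1,\dots,n.\end{aligned}\right.
\end{equation}
The right-hand side equals $\pi_a(x,Ax)=a\big(\sat(x+Ax/a)-x\big)$. The associated PDS is
\begin{equation}\label{eq:pds}
\dot x=\pi_\infty(x,Ax).
\end{equation}
The two systems have the same equilibria, and both coincide with $\dot x=Ax$ near the origin.

We call either system \emph{globally exponentially stable} (GES) if there are $C,\lambda>0$ with $\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|$ for all solutions in $\Sset$. We say that a gain $a$ \emph{fails} if $\Sset$ contains a nonempty open set of initial conditions from which the solution of \eqref{eq:cbf} does not converge to the origin.

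The next statement is the principle of \cite{DH,DCH}, adapted to the cube.

\begin{proposition}\label{prop:transfer}
Let $A$ be Hurwitz and let \eqref{eq:pds} be GES. Let $\mathcal E\subset\frac12\Sset$ be a sublevel set of a quadratic Lyapunov function of $A$ that contains the ball $\|x\|\le2r$, $r>0$. Let $t_*$ be such that $\|x(t_*)\|\le r$ for all solutions of \eqref{eq:pds}. Then \eqref{eq:cbf} is GES for every
\begin{equation}\label{eq:threshold}
a\ge n\|A\|\,r^{-2}e^{2\|A\|t_*}.
\end{equation}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Main result}
For a Turing machine $\TM$, let $\tau(\TM)\in\mathbb N\cup\{\infty\}$ be its running time on the empty input.

\begin{theorem}\label{thm:main}
There are an integer $n$ and an algorithm that assigns to every Turing machine $\TM$ a Hurwitz matrix $A\in\mathbb Q^{n\times n}$ with the following properties.
\begin{enumerate}
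\item Every finite gain $a$ with $0<a\le\tau(\TM)$ fails.
\item If $\tau(\TM)<\infty$, then the PDS \eqref{eq:pds} is GES, and the filtered system \eqref{eq:cbf} is GES for all sufficiently large $a$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The mechanism is as follows. The system can avoid the origin only by running a certain program without error. If $\TM$ halts, this program halts from every configuration, so it has to be restarted again and again. A restart is permitted only while two coordinates $w_1,w_2$ differ, and each restart presses both against the boundary.

In the PDS the two coordinates reach the boundary and are equal from then on. A second restart is therefore impossible. In the filtered system a difference survives, exponentially small in $a$, and a linear instability restores it in a time proportional to $a$. If the program can run for that long, it can be restarted forever.

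\section{Implications for CBF-based Control}
\subsection{Limits of gain tuning}
\begin{corollary}\label{cor:bound}
Let $n$ be as in Theorem \ref{thm:main}. For every computable function $B:\mathbb N\to\mathbb N$ there is a Hurwitz matrix $A\in\mathbb Z^{n\times n}$ such that \eqref{eq:pds} is GES and every gain $0<a\le B(\max_{i,j}|A_{ij}|)$ fails.
\end{corollary}
\begin{proof}
Replacing $(A,a)$ by $(qA,qa)$ only rescales time. Hence Theorem \ref{thm:main} remains true after its matrix is multiplied by a common denominator of the entries. If the claim were false for some $B$, every halting machine would satisfy $\tau(\TM)<B(\max|A_{ij}|)$. This would decide the halting problem.
\end{proof}

The matrices in Corollary \ref{cor:bound} do have stabilizing gains, by \eqref{eq:threshold}. What the corollary shows is that the settling time $t_*$ in that formula cannot be traded for any computable function of the size of $A$.

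\begin{corollary}\label{cor:tuning}
For the same $n$, no algorithm decides, given a Hurwitz $A\in\mathbb Q^{n\times n}$, whether some gain makes \eqref{eq:cbf} GES. The same holds with GES replaced by convergence to the origin from almost every point of $\Sset$.
\end{corollary}
\begin{proof}
For the matrices of Theorem \ref{thm:main}, such a gain exists if and only if $\TM$ halts.
\end{proof}

\begin{remark}\label{rem:aw}
The relation between CBFs and the antiwindup approximations of \cite{HDT} is raised in \cite{DH}. In our setting, $z=(I+A/a)x$ maps solutions of \eqref{eq:cbf} to solutions of the antiwindup system
\[
\dot z=A\sat(z)-a\big(z-\sat(z)\big),\qquad z\in\real^n.
\]
This substitution is known from neural network models \cite{MF}. Since $\dot x=a(\sat(z)-x)$, $z\to0$ implies $x\to0$. So the antiwindup system has a solution that does not converge to the origin whenever $a$ fails, and the gain it needs has no computable bound either.
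\end{remark}

\begin{remark}\label{rem:cost}
The situation is very different for the cost recommended in \cite{DH}. Let $G\succ0$ satisfy $A^\top G+GA\prec0$, and use the norm of $\langle x,y\rangle_G=x^\top Gy$ in \eqref{eq:cbf}. Then every gain is stabilizing, by a known argument \cite{fukushima,AC}. The function
\[
W(x)=\max_{\mu\in a(\Sset-x)}\ \langle Ax,\mu\rangle_G-\tfrac12\langle\mu,\mu\rangle_G
\]
satisfies $\dot W=\langle A\dot x,\dot x\rangle_G-a\langle Ax-\dot x,\dot x\rangle_G\le\langle A\dot x,\dot x\rangle_G$ on $\Sset$. An equilibrium satisfies $\langle Ax,x\rangle_G\ge0$ and is therefore the origin, so LaSalle's principle applies. Theorem \ref{thm:main} thus supports that recommendation: no computably bounded gain can replace the choice of the cost matrix.
\end{remark}

\subsection{A planar example}
A stable PDS can be accompanied by failing gains already in the plane. The following example also covers the small gains in Theorem \ref{thm:main}.

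\begin{proposition}\label{prop:planar}
For the Hurwitz matrix
\[
A_2=\begin{pmatrix}1&-2\\2400&-300\end{pmatrix},
\]
the PDS \eqref{eq:pds} is GES, and there is a rational $a_2>0$ such that every gain $a\le a_2$ fails.
\end{proposition}
\begin{proof}
Put $\xi=x_2-\sat(8x_1)$. Along the PDS, $|\dot x_1|\le15|x_1|+2|\xi|$, and
\[
\tfrac{d}{dt}|x_1|\le-|x_1|+2|\xi|,\qquad
\tfrac{d}{dt}|\xi|\le-300|\xi|+8|\dot x_1|\le120|x_1|-284|\xi|.
\]
Hence $121|x_1|+|\xi|$, which is comparable to $\|x\|$, decays exponentially.

In the time $at$, the filtered system reads $x'=\sat(x+A_2x/a)-x$. Let $\ell_1=x_1-2x_2$, $\ell_2=8x_1-x_2$ and $V=4|\ell_1|+|\ell_2|$. We claim that, for all small $a$, $V(x(0))=1$ implies $V(x(1))>1$. Otherwise, counterexamples with $a\to0$ have a subsequence converging uniformly on $[0,1]$. The limit satisfies $x'=\sigma-x$, where $\sigma\in[-1,1]^2$ and $\sigma_i=\sgn\ell_i$ whenever $\ell_i\ne0$.

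At a nonzero point with $\ell_1=0$ we have $\ell_1'=\sigma_1-2\sigma_2\ne0$. At a nonzero point with $\ell_2=0$ we have $\ell_2'=8\sigma_1-\sigma_2\ne0$. So, while $x\neq0$, these lines are met at a null set of times, and
\[
V'=4\sigma_1(\sigma_1-2\sigma_2)+\sigma_2(8\sigma_1-\sigma_2)-V=3-V.
\]
This gives $V(x(1))>1$ for the limit, a contradiction. Finally, a solution going from $\{V>1\}$ to the origin would have a last time with $V=1$, which the claim excludes.
\end{proof}

\section{Conclusion and Future Work}
For Hurwitz linear systems on a cube with identity cost, global exponential stability passes from the PDS to the CBF filter, but the gain at which it does so has no computable bound in terms of the size of the data. A design method based on the PDS therefore needs quantitative information, such as a settling time, or structure, such as the cost matrix of Remark \ref{rem:cost}.

The result is a worst-case one. Our dimension is large, and the open sets of nonconvergent initial conditions are small. We do not know the least dimension in which Theorem \ref{thm:main} holds, or whether it has an analogue for linear dynamics with a single quadratic CBF.

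\section*{Appendix: Technical Lemmas and Proofs}
Throughout, $\tau=\tau(\TM)$. We call a quantity \emph{fixed} if it does not depend on $\TM$.

\subsection*{The discrete program}
A \emph{stack machine} has finitely many stacks, each holding an infinite word over a finite alphabet that contains $0$ and $\#$. A \emph{rule} is a tuple of pairs of finite words $(u_i\to v_i)$, one for each stack. It applies if every stack $i$ begins with $u_i$, and it then replaces each $u_i$ by $v_i$. At most one rule may apply to any configuration, and the machine halts if none does. A finite control is represented by the top letter of one stack.

\begin{lemma}\label{lem:mortal}
From $\TM$ one can compute a stack machine, with a fixed alphabet and fixed numbers of stacks and rules, and a start configuration whose words end in $0^\infty$, such that:
\begin{enumerate}
\item the run from the start configuration has at least $\tau$ steps;
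\item if $\tau<\infty$, the machine halts from every configuration.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a stack machine $U$ that simulates a universal Turing machine, with one stack for the state and two for the tape. It starts with its initial state, $w\#$ and $\#$ on top of these stacks, where $w$ encodes $\TM$. It never removes the markers $\#$ or looks below them. Its running time $\tau_U\ge\tau$ is finite exactly when $\tau$ is.

We use four operations. The operation \textsf{open} pushes the three initial words on the stacks of $U$, and \textsf{close} pops them. The operation \textsf{step} applies a rule of $U$ and pushes its name on a history stack. The operation \textsf{undo} pops a name and applies that rule backwards. Add two stacks $X_1,X_2$, a stack of return addresses and a finite control. For $\{i,j\}=\{1,2\}$, procedure $\mathsf E_i$ is:
\begin{quote}
\textsf{open}; push $\#$ on $X_j$;\\
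while $X_i$ begins with $0$: \{call $\mathsf E_j$; move a $0$ from $X_i$ to $X_j$; \textsf{step}\};\\
while $X_j$ begins with $0$: \{\textsf{undo}; move a $0$ from $X_j$ to $X_i$; call $\mathsf E_j$;\\
\hspace*{11em}require that $X_i$ begins with $0$\};\\
pop $\#$ from $X_j$; \textsf{close}; return.
\end{quote}
The machine halts whenever an instruction cannot be carried out. In particular, it halts if $\mathsf E_i$ is to return to an address other than the two call sites in $\mathsf E_j$. Only the word $w$ in \textsf{open} and \textsf{close} depends on $\TM$.

The \emph{size} of a call of $\mathsf E_i$ is the number of leading zeros of $X_i$ on entry. By induction, a call of finite size $\nu\le\tau_U$ makes calls of sizes $0,\dots,\nu-1,\nu-1,\dots,0$, performs and undoes $\nu$ steps of $U$, and returns with the stacks restored. Any other call runs $U$ in its first loop for $\tau_U$ steps, and then halts the machine if $\tau_U<\infty$. Starting $\mathsf E_1$ with $X_1=0^\infty$ gives item 1.

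Let $\tau_U<\infty$, and suppose that some run is infinite. Every call made during this run then has size at most $\tau_U$ and returns. Consider the activation in progress at the start of the run. The sizes of its successive calls increase in the first loop and decrease in the second, so it returns after finitely many steps. The same holds for the activation to which it returns, and so on. We obtain activations $F_0,F_1,\dots$, each returning to the next. If $F_k$ executes $\mathsf E_i$, let $\nu_k$ be the number of leading zeros of $X_i$ when $F_k$ returns.

Suppose that $F_{k+1}$ executes $\mathsf E_i$. It resumes with $\nu_k$ leading zeros on $X_j$. At either call site its next instruction needs a leading zero on $X_i$. The total number of leading zeros of $X_i$ and $X_j$ is preserved by moves and by completed calls, and $X_j$ has none when the second loop ends. Hence $\nu_{k+1}\ge\nu_k+1$. Moreover, $F_{k+1}$ starts or resumes its second loop with at least $\nu_k$ leading zeros on $X_j$. If $\nu_k\ge1$, it therefore makes a call of size at least $\nu_k-1$. For large $k$ this exceeds $\tau_U$, a contradiction.
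\end{proof}

We now add restarts and pass to a piecewise affine map. A point $y$ is \emph{$\zeta$-deep} in $D$ if $y+[-\zeta,\zeta]^d\subset D$.

\begin{lemma}\label{lem:map}
For fixed $d$ and $m$, one can compute from $\TM$ disjoint rational boxes $D_0,\dots,D_m\subset[0,1]^d$, rational affine maps $T_\sigma$ with $T_\sigma(D_\sigma)\subset[0,1]^d$, and rationals $\zeta>0$, $\Lambda\ge2$, with the following properties. Let $T$ equal $T_\sigma$ on $D_\sigma$.
\begin{enumerate}
\item If $\tau<\infty$, every infinite forward orbit of $T$ visits $D_0$ infinitely often.
\item For every integer $1\le k\le\tau$ there are a point $y^*$ and indices $(\sigma_j)_{j\ge0}$, with $\sigma_j=0$ exactly when $k+1$ divides $j+1$, such that the following holds for $\varepsilon=\zeta\Lambda^{-2k-2}$. If
\[
\|y^0-y^*\|_\infty\le\varepsilon,\qquad\|y^{i+1}-T_{\sigma_i}(y^i)\|_\infty\le\varepsilon\quad(0\le i<j),
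\]
then $y^j$ is $\zeta$-deep in $D_{\sigma_j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add two timer stacks to the machine of Lemma \ref{lem:mortal}, and let every rule also move a $0$ from the first timer to the second. Let $d$ and $m$ be the numbers of stacks and rules. For the letters $s$, choose increasing rational affine maps $\psi_s:[0,1]\to(0,1)$ with disjoint images, and put $\psi_{s_1\cdots s_p}=\psi_{s_1}\circ\dots\circ\psi_{s_p}$. To the rule $\sigma=(u_i\to v_i)$ assign
\[
D_\sigma=\prod_i\psi_{u_i}([0,1]),\qquad T_{\sigma,i}(y)=\psi_{v_i}\big(\psi_{u_i}^{-1}(y_i)\big).
\]
These boxes are disjoint because the machine is deterministic. Encode an infinite word $s_1s_2\cdots$ by $\lim_p\psi_{s_1\cdots s_p}(0)$. This code is rational if the word ends in $0^\infty$.

Let $D_0$ be the box on which the first timer lies in $\psi_\#([0,1])$. The \emph{restart} $T_0$ copies the second timer to the first, sets the second to the code of $\#0^\infty$, and sets all other coordinates to the code of the start configuration.

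For $y\in[0,1]$, take the longest word, finite or infinite, all of whose prefixes $u$ satisfy $y\in\psi_u([0,1])$, and pad it with $0^\infty$ if it is finite. The word of $\psi_s(y)$ is $s$ followed by the word of $y$. An infinite orbit that eventually avoids $D_0$ thus decodes to an infinite run, and item 1 follows.

For item 2, let $y^*$ encode the start configuration with timers $0^k\#0^\infty$ and $\#0^\infty$. Its orbit is periodic, with $k$ ordinary steps followed by a restart. Let $(\sigma_j)$ be its itinerary. All codes lie in a fixed compact subset of $(0,1)$. Hence each point of this orbit is $2\zeta$-deep in its box, for a computable $\zeta$ independent of $k$.

Let $\Lambda\ge2$ bound the maximum norms of the linear parts of all $T_\sigma$. These linear parts are diagonal for $\sigma\neq0$, and that of $T_0$ only sends the second timer to the first. A product containing two restarts therefore vanishes, and any $2k+2$ consecutive steps contain two restarts. So $y^j$ differs from the $j$th point of the orbit by at most $\varepsilon\sum_{i=0}^{2k+1}\Lambda^i\le\zeta$.
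\end{proof}

\subsection*{Realization by an affine system on a box}
Let $a\in[1,\infty]$ and $\eta:=e^{-a}$, so that $\eta=0$ for the PDS. A \emph{cell} on $[l,r]$ with continuous \emph{drive} $s(t)$ is a solution of $\dot x=\pi_a(x,s(t))$.

\begin{lemma}\label{lem:cell}
Cells have the following properties.
\begin{enumerate}
\item The velocity $\dot x$ lies between $0$ and $s$. It equals $s$ if the distance from $x$ to the endpoint toward which $s$ points exceeds $|s|/a$.
\item If $s\ge\frac12$ on $[t_0,t_1]$, then $x\ge r-\eta$ on $[t_0+2(r-l)+1,\,t_1]$. The symmetric statement holds for $s\le-\frac12$.
\item Let $\tilde x$ be a cell on the same interval with drive $\tilde s$. Where $x>\tilde x$, we have $\dot x-\dot{\tilde x}\le(s-\tilde s)^+$, and even $\dot x-\dot{\tilde x}\le s-\tilde s$ if $a=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 restates the definition. In item 2, $y=r-x$ satisfies $\dot y\le-\min\{\frac12,ay\}$. It falls to $1/(2a)$ within time $2(r-l)$, and then decays at rate $a$. For item 3, $\pi_a$ is nonincreasing in $x$, and nondecreasing and $1$-Lipschitz in $s$. If $a=\infty$, then $x>l$ gives $\dot x\le s$, and $\tilde x<r$ gives $\dot{\tilde x}\ge\tilde s$.
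\end{proof}

We define a system of the form \eqref{eq:affine}, called the \emph{circuit}, by listing its cells. Write $c_3=-c_1$ and $c_4=-c_2$. For a facet $F$ of $D_\sigma$, let $d_F(y)$ be the signed distance to its hyperplane, positive on the side of $D_\sigma$.
\[
\begin{array}{llll}
\text{role}&\text{cell}&\text{range}&\text{drive}\\\hline
\text{clock}&c_1,\ c_2&[-2,2]&-\omega c_2,\quad\omega c_1\\
\text{clock monitor}&\alpha_1,\ \alpha_2&[0,1]&100c_1-95,\quad\alpha_1-\omega/20\\
\text{phases}&q_1,\dots,q_4&[0,1]&8(c_j-0.85)/\omega\\
\text{ramps}&p_2,\ p_4&[-R,0]&2q_j-1\\
\text{registers}&y'_1,\dots,y'_d&[0,2]&-q_1+\add_2(1,y_i)\\
&\beta_0,\dots,\beta_m&[0,1]&-q_1+\sum_{F}\add_2(1-2d_F(y)/\zeta,\,1)\\
&y_1,\dots,y_d&[0,2]&-q_3+\sum_\sigma\add_4(5-8\beta_\sigma,\,T_{\sigma,i}(y'))\\
\text{restart flag}&\chi&[0,1]&4(q_4-\beta_0)-1\\
\text{restart guard}&w_1&[-1,1]&-w_2-(2\gamma+2)\chi+\gamma(w_1-w_2)\\
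&w_2&[-1,1]&-w_2-(2\gamma+2)\chi
\end{array}
\]
The sum in the drive of $\beta_\sigma$ runs over the facets of $D_\sigma$. Each \emph{adder} $\add_j(\ell,\phi)$, with \emph{test} $\ell$ and \emph{amount} $\phi$, stands for $g^+-g^-$. Here $g^\pm$ are two further cells on $[0,1]$, called \emph{gates}, with drives $p_j+\lambda^\pm$, where
\[
\lambda^-=K\ell,\qquad\lambda^+=K\ell+\phi/2.
\]
The parameters are, in this order,
\[
K=20+\max|\phi|,\qquad R=20+\max|\lambda^\pm|,\qquad\omega=\frac1{100R},\qquad\gamma=8\Lambda.
\]
The maxima are over all adders and all register values, and $R\ge40$. The number of cells is fixed. We also impose the following linear inequalities, called \emph{checks}:
\begin{gather}
|c_1|\le1.05,\qquad|c_2|\le1.05,\qquad\alpha_2\ge\tfrac14,\label{eq:check1}\\
\textstyle\sum_\sigma(1-\beta_\sigma)\ge q_3-\frac12,\label{eq:check2}\\
2(w_1-w_2)\ge q_3-\beta_0-\tfrac14.\label{eq:check3}
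\end{gather}

Below, constants in $O(\cdot)$ are obtained from the coefficients of the circuit by finitely many arithmetic operations. They do not depend on $a$, on time or on the solution, and $O(\eta)=O(1/a)=0$ when $a=\infty$. We assume $a\ge a_0$, where the integer $a_0\ge4(\gamma+1)$ is so large that $\eta\le\omega/100$. We enlarge $a_0$ finitely many times to make such error terms small. Thus $a_0$ is computable from $\TM$.

Let $\Theta=2\pi/\omega$. The intervals $[i\Theta,(i+1)\Theta]$ are \emph{cycles}, and the four quarters of a cycle are its \emph{slots}. A phase, ramp or gate is \emph{at rest} if it is within $\eta$ of its lower endpoint. The next two lemmas concern solutions that satisfy the following hypothesis.
\begin{itemize}
\item[(H)] Each drive is perturbed by a continuous disturbance of absolute value at most $\eta$. All phases, ramps and gates are at rest at $t=0$. For some $r\in[0.95,1.05]$ and all $t\ge0$,
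\[
\big\|(c_1,c_2)(t)-r\big(\cos(\omega t-\tfrac\pi4),\sin(\omega t-\tfrac\pi4)\big)\big\|\le0.01.
\]
\end{itemize}

\begin{lemma}\label{lem:adder}
Assume \textup{(H)}.
\begin{enumerate}
\item Outside slot $j$, the cells $q_j$, $p_j$ and the gates of all $\add_j$ are at rest. Within slot $j$, $q_j\ge1-\eta$ on an interval of length at least $50R$.
\item Suppose that, during slot $j$, the registers read by $\add_j(\ell,\phi)$ stay within $O(\eta)$ of a point of their range. Evaluate $\ell$ and $\phi$ at that point. Then, during the slot,
\[
\ell\le-1\ \Rightarrow\ |\add_j|\le\eta,\qquad
\ell\ge1\ \Rightarrow\ \int\add_j\,dt=\phi+O(\eta),\qquad
\phi\ge0\ \Rightarrow\ \add_j\ge-O(\eta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Phases.} Let $\vartheta\in[-\pi,\pi]$ be the clock angle, measured from the middle of slot $j$. Then $|c_j-r\cos\vartheta|\le0.01$ and $|\dot c_j/\omega+r\sin\vartheta|\le0.02$. Hence $c_j\ge0.89$ for $|\vartheta|\le0.3$, $c_j\le0.82$ for $|\vartheta|\ge0.7$, and $|\dot c_j|\ge\omega/4$ in between. So $8(c_j-0.85)/\omega$ crosses $[-2,2]$ once upward and once downward, each time within two time units. Let $t^\uparrow$ and $t^\downarrow$ be the times at which these crossings begin. They are at least $60R$ apart, and at least $8R$ from the ends of the slot. By Lemma \ref{lem:cell},
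\[
q_j\le\eta\ \text{ outside }[t^\uparrow,t^\downarrow+5],\qquad q_j\ge1-\eta\ \text{ on }[t^\uparrow+5,t^\downarrow].
\]
The ramp $p_j$ is then at rest from $t^\downarrow+2R+6$ until the next $t^\uparrow$. Since $\lambda^\pm\le R-20$, its gates are at rest from $t^\downarrow+2R+9$ until the next $t^\uparrow$. This proves item 1. Note that these cells come to rest whatever their earlier values were.

\emph{Ramps.} We have $p_j\le-R+7$ until $t^\uparrow+5$. After that $\dot p_j=1+O(\eta)$ until $p_j$ exceeds $-1$. Likewise $p_j\ge-7$ from then until $t^\downarrow+5$, after which $\dot p_j=-1+O(\eta)$ until $p_j$ falls below $-R+1$. So there are times $t_1,t_2$ with
\begin{align*}
p_j(t)&=t-t_1+O(\eta)&&\text{for }t-t_1\in[-R+8,-8],\\
p_j(t)&=t_2-t+O(\eta)&&\text{for }t_2-t\in[-R+8,-8].
\end{align*}
Between these two intervals $p_j\ge-9$. Before and after them $p_j\le-R+9$.

\emph{Gates.} Consider a gate $g$ with drive $p_j+\lambda+O(\eta)$, where $\lambda$ is constant. If $\lambda\le-20$, it stays at rest. Let $20\le\lambda\le R-20$. On the window $s:=t-t_1+\lambda\in[-2,5]$, its drive is $s+O(\eta)$. On the window $s:=t-t_2-\lambda\in[-2,5]$, its drive is $-s+O(\eta)$. By Lemma \ref{lem:cell}, $g\ge1-\eta$ between the windows, and $g\le\eta$ before and after them.

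By item 3 of that lemma, on the first window $g$ is within $O(\eta)$ of the cell that starts at $0$ and has drive $s$. On the second it is within $O(\eta)$ of the cell that starts at $1$ and has drive $-s$. These two reference cells depend only on $a$. Therefore, for a number $\kappa_a$ that depends only on $a$,
\[
\int g\,dt=2\lambda+t_2-t_1+\kappa_a+O(\eta).
\]
If $\ell\le-1$, then $\lambda^\pm\le-20$. If $\ell\ge1$, then $\lambda^\pm\ge20$, and we subtract the formulas for $g^+$ and $g^-$. If $\phi\ge0$, then $\lambda^+\ge\lambda^-$, and we apply item 3 of Lemma \ref{lem:cell} to the pair $g^-,g^+$.
\end{proof}

\begin{lemma}\label{lem:cycle}
Assume \textup{(H)}, and let $\bar y$ be the value of $y$ at the start of a cycle.
\begin{enumerate}
\item During slots 3 and 4, each $\beta_\sigma$ varies by $O(\eta)$. There, $\beta_\sigma\ge1-O(1/a)$ if $\bar y\notin D_\sigma$, and $\beta_\sigma=O(\eta)$ if $\bar y$ is $\zeta$-deep in $D_\sigma$.
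\item If $\bar y\in D_\sigma$ and $\beta_\sigma\le\frac12$ at some time in slot 3, then $y=T_\sigma(\bar y)+O(\eta)$ at the end of the cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:adder}, the drives of $y$ are $O(\eta)$ in slots 1 and 2, and those of $y',\beta$ are $O(\eta)$ in slots 3 and 4. In slot 1 the drives of $y',\beta$ are $-q_1+O(\eta)$, so these registers end that slot at $O(\eta)$. The same holds for $y$ in slot 3.

Consider a register that starts a slot at $O(\eta)$, and whose drive is at least $-O(\eta)$ and has integral $I$ over the slot. The lower endpoint changes its velocity by $O(\eta)$, and the upper endpoint acts only within distance $O(1/a)$. If its range is $[0,2]$ and $I\le1+O(\eta)$, it therefore ends at $I+O(\eta)$. If its range is $[0,1]$ and $I\ge1-O(\eta)$, it ends at $1-O(1/a)$.

In slot 2 all amounts are nonnegative. If $\bar y\notin D_\sigma$, some test in the drive of $\beta_\sigma$ is at least $1$. If $\bar y$ is $\zeta$-deep in $D_\sigma$, all of them are at most $-1$. This gives item 1.

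In item 2 we have $\bar y\in[0,1]^d$, so $y'=\bar y+O(\eta)$ in slots 3 and 4. Evaluate the adders of slot 4 at $\bar y$ and at the value of $\beta$ at the given time. The test for $\sigma$ is at least $1$. The other tests are at most $-1$, by item 1 and disjointness of the boxes. Since $T_\sigma(\bar y)\in[0,1]^d$, the claim follows.
\end{proof}

The next lemma separates the PDS from the filtered system.

\begin{lemma}\label{lem:separation}
The circuit has the following properties.
\begin{enumerate}
\item If $\tau<\infty$ and $a=\infty$, no entire solution satisfies the checks at all times.
\item If $a\in[a_0,\tau]$ is finite, there are a nonempty open set $\mathcal U$ of initial states and a $\delta>0$ with the following property. Every solution from $\mathcal U$, with drives perturbed by continuous disturbances bounded by $\delta e^{-t}$, satisfies all checks with slack at least $1/25$ for all $t\ge0$.
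\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Item 1.} Suppose that there is such a solution. By \eqref{eq:check1}, the clock stays in the interior of its range, so it rotates on a circle of radius $r\le1.05$. If $r<0.95$, then $\alpha_1\equiv0$ and hence $\alpha_2\equiv0$, contrary to \eqref{eq:check1}. After a shift of time, (H) holds with $\eta=0$. Indeed, phases, ramps and gates come to rest during the preceding cycle, as noted in the proof of Lemma \ref{lem:adder}.

In each cycle, use \eqref{eq:check2} at a time when $q_3=1$. By Lemma \ref{lem:cycle}, $\beta_\sigma=1$ unless $\bar y\in D_\sigma$. Hence $\bar y$ lies in some $D_\sigma$, with $\beta_\sigma\le\frac12$, and the next cycle starts at $T_\sigma(\bar y)$. We obtain an infinite orbit of $T$, which visits $D_0$ at least twice by Lemma \ref{lem:map}.

In slot 4 of the first visit, $\beta_0\le\frac12$, and $q_4=1$ for a time of at least $50R$. So $\chi$ reaches $1$. The drives of $w_1$ and $w_2$ are then at most $-1$, and both cells reach $-1$. Lemma \ref{lem:cell} gives $\frac d{dt}|w_1-w_2|\le\gamma|w_1-w_2|$, so $w_1=w_2$ at all later times. In slot 3 of the second visit, \eqref{eq:check3} demands $2(w_1-w_2)\ge\frac14$, a contradiction.

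\emph{Item 2.} Put $k=1+\lceil2a/\gamma\rceil$ and $\delta=e^{-a\Theta}$. Then $k\le a\le\tau$ and $\delta\le\eta$. Take $y^*$, $(\sigma_j)$ and $\varepsilon$ from Lemma \ref{lem:map}. Since $2k+2\le6+4a/\gamma$ and $\gamma=8\Lambda$,
\begin{equation}\label{eq:precision}
\varepsilon\ge\zeta\Lambda^{-6}e^{-a/2}.
\end{equation}
Let $\mathcal U$ be the interior of the set of states in which phases, ramps and gates are at rest, and
\begin{gather*}
\big\|(c_1,c_2)-(\cos\tfrac\pi4,-\sin\tfrac\pi4)\big\|\le0.005,\qquad\alpha_2\ge0.9,\qquad\|y-y^*\|_\infty\le\varepsilon,\\
\chi\le\eta,\qquad|w_2|\le\tfrac14,\qquad w_1-w_2\ge\tfrac12.
\end{gather*}

The disturbance moves the clock by at most $2\delta$ in total, so (H) holds with $r=1$. Within the angle $0.2$ of the middle of slot 1, the drive of $\alpha_1$ exceeds $1$. Hence $\alpha_2\ge1-\eta$ at the middle of every slot 1. In time $\Theta$, $\alpha_2$ loses at most $(\omega/20+\eta)\Theta<0.4$. So \eqref{eq:check1} holds with the stated slack.

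By \eqref{eq:precision}, the error $O(e^{-a})$ in Lemma \ref{lem:cycle} is at most $\varepsilon$ once $a_0$ is large enough. Induction with Lemmas \ref{lem:map} and \ref{lem:cycle} now shows that cycle $j$ starts with $y$ $\zeta$-deep in $D_{\sigma_j}$. In its slots 3 and 4, $\beta_{\sigma_j}=O(\eta)$ and all other $\beta_\sigma$ are $1-O(1/a)$. As $q_3\le\eta$ outside slot 3, \eqref{eq:check2} holds with the stated slack.

It remains to control $\Delta=w_1-w_2$. Call cycle $j$ a \emph{restart cycle} if $\sigma_j=0$. Call an interval \emph{bad} if it has length $\Theta$ and begins at the start of slot 4 of a restart cycle. The drive of $\chi$ is at most $-\frac12$, except during $[t^\uparrow,t^\downarrow+5]$ in slot 4 of restart cycles. So $\chi\le\eta$ outside these slots, and there the drive of $w_2$ is $-w_2+O(\eta)$. It follows that $\chi\le\eta$ and $|w_2|\le\frac14$ outside bad intervals.

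As long as $\Delta\ge\delta/4$, the drive of $w_1$ exceeds that of $w_2$ by at least $\gamma\Delta-2\delta\ge\gamma\Delta/2$. Since $\pi_a$ is $a$-Lipschitz in its first argument and nondecreasing in its second,
\begin{equation}\label{eq:nomerge}
\dot\Delta\ge-a\Delta.
\end{equation}
Outside bad intervals, if also $\Delta\le\frac12$, then $|w_1|,|w_2|\le\frac34$ and both drives are smaller than $\gamma+1\le a/4$ in absolute value. Neither is clipped, so $\dot\Delta\ge\gamma\Delta/2$.

Thus $\Delta\ge\frac12$ until the first bad interval. If $\Delta\ge\frac12$ when a bad interval begins, then \eqref{eq:nomerge} gives $\Delta\ge e^{-a\Theta}/2=\delta/2$ throughout it. Within a further time $2a\Theta/\gamma$ we again have $\Delta\ge\frac12$, and this persists until the next bad interval. The whole recovery takes at most $k\Theta$, whereas slot 3 of the next restart cycle begins after $(k+\frac34)\Theta$.

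By induction, $\Delta>0$ always, and $\Delta\ge\frac12$ in slot 3 of every restart cycle. The right-hand side of \eqref{eq:check3} is at most $\frac34$ in these slots, and at most $-\frac14+O(1/a)$ elsewhere. So \eqref{eq:check3} holds with the stated slack.
\end{proof}

\subsection*{Embedding in a Hurwitz linear system}
\begin{lemma}\label{lem:embedding}
From $\TM$ one can compute a rational Hurwitz matrix $A_1$ of fixed dimension for which every finite gain in $[a_0,\tau]$ fails, and for which \eqref{eq:pds} is GES if $\tau<\infty$.
\end{lemma}
\begin{proof}
Write the checks as $\Phi_j\le0$, $j\in J$, with $\Phi_j$ affine. For each, add to the circuit a cell $z_j$ on $[-1,1]$ with drive $\Phi_j$. An increasing affine change of each coordinate preserves the form \eqref{eq:affine} and the gain. We may therefore write the enlarged circuit as $\dot z=\pi_a(z,Mz+b)$, with all ranges equal to $[-1,1]$.

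Take the state $x=(\rho,u,v,z,\tilde z)$, where $\rho,u,v$ are scalars and $\tilde z$ has the dimension of $z$. Put
\[
s=(M+I)(z-\tilde z)+\big(b-(M+I)\one\big)u,\qquad E=(u-v)+\sum_{j\in J}(z_j-\tilde z_j),
\]
and define
\[
A_1x=\big(-\epsilon E,\ \ 4\rho-u,\ \ 2\rho-v,\ \ s-z,\ \ s-\tilde z-L\rho\one\big).
\]
Here $L=4+2\max\|s\|_\infty$, with the maximum over the cube, and $\epsilon=1/(8(2+|J|L))$. Two facts follow directly. If $\rho\ge\frac12$, all drives of $\tilde z$ are at most $-1$. If $u=1$ and $\tilde z=-\one$, the drive of $z$ is $Mz+b$.

\emph{The matrix is Hurwitz.} Along $\dot x=A_1x$ we have $\dot E=-E+(2+|J|L)\rho$, so $\ddot\rho+\dot\rho+\rho/8=0$. Thus $\rho\to0$. It follows in turn that $u$, $v$, $z-\tilde z$, $s$ and $z$ tend to zero.

\emph{The PDS is GES.} Let $\tau<\infty$, and let $x$ be an entire solution of \eqref{eq:pds}. We show that $x\equiv0$. Let $\Delta$ be $u-v$ or some $z_i-\tilde z_i$. The two drives differ by $L_\Delta\rho-\Delta$, where $L_\Delta$ is $2$ or $L$, respectively. Item 3 of Lemma \ref{lem:cell} and boundedness give
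\begin{equation}\label{eq:sign}
\Delta^\pm(t)\le L_\Delta\int_{-\infty}^te^{t'-t}\rho^\pm(t')\,dt',
\qquad\text{so}\qquad
|\dot\rho(t)|\le\frac18\int_{-\infty}^te^{t'-t}|\rho(t')|\,dt'.
\end{equation}
Suppose first that $\rho$ vanishes somewhere, say at $t=0$. Let $H=\sup_{t\le0}e^{t/2}|\rho(t)|$. For $t\le0$, \eqref{eq:sign} gives $|\dot\rho(t)|\le\frac H4e^{-t/2}$, and hence $|\rho(t)|\le\frac H2e^{-t/2}$. So $H=0$, and $\rho$ and all $\Delta$ vanish for $t\le0$. There $\dot u=-u$, so $u=0$ by boundedness. Then $\dot z=-z$, so $z=0$. Thus $x\equiv0$.

Suppose next that $\rho$ has no zero. As $-x$ is also a solution, we may assume $\rho>0$. By \eqref{eq:sign}, all $\Delta$ are nonnegative, and $\dot\rho=-\epsilon E\le0$. A limit of shifts $x(\cdot+t_i)$, $t_i\to-\infty$, is an entire solution along which $\rho$ is a positive constant. Along it $E=0$, so $u=v$ and $z_j=\tilde z_j$ for $j\in J$.

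For constant $\rho$, the only entire solutions for $u$ and $v$ are $\min\{1,4\rho\}$ and $\min\{1,2\rho\}$. Hence $\rho\ge\frac12$, $u=1$ and $\tilde z=-\one$. So $z$ is an entire solution of the enlarged circuit with $z_j\equiv-1$ for $j\in J$. This forces $\Phi_j\le0$ at all times, contrary to Lemma \ref{lem:separation}.

So zero is the only entire solution. If forward solutions $x^i$ satisfied $\|x^i(t_i)\|\ge r>0$ with $t_i\to\infty$, a limit of their shifts would be a nonzero entire solution. Hence solutions converge to zero uniformly over the cube. As the system is linear and Hurwitz near zero, it is GES.

\emph{The gains fail.} Let $a\in[a_0,\tau]$ be finite, and take $\mathcal U$ and $\delta$ from Lemma \ref{lem:separation}. Call $u,v$ \emph{pinned} at $1$, and call all $\tilde z_i$ and the $z_j$, $j\in J$, pinned at $-1$. Start with the circuit in $\mathcal U$, with $|\rho-0.8|<0.05$, and with each pinned cell at distance less than $\delta'$ from its endpoint. This set of initial conditions has nonempty interior.

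Consider an initial time interval on which $\rho\ge0.6$, all $\Phi_j\le-1/50$, and all pinned cells are within $2\delta'$ of their endpoints. For small $\delta'$, the drive of each pinned cell points toward its endpoint and has absolute value at least $1/100\ge2a\delta'$. The distances therefore decay exactly at rate $a$, and are at most $\delta'e^{-t}$. Consequently, $|\dot\rho|$ and the difference between the drive of $z$ and $Mz+b$ are $O(\delta'e^{-t})$.

For small $\delta'$ we get $\rho\ge0.7$ and, by Lemma \ref{lem:separation}, $\Phi_j\le-1/25$ on this interval. All three conditions thus hold strictly, so they hold for all $t\ge0$. In particular, $\rho$ does not converge to zero.
\end{proof}

\subsection*{Proofs of Proposition \ref{prop:transfer} and Theorem \ref{thm:main}}
\begin{proof}[Proof of Proposition \ref{prop:transfer}]
Let $x$ and $\bar x$ solve \eqref{eq:cbf} and \eqref{eq:pds} from the same point. Put $\nu=Ax-\dot x$ and $p=x+\dot x/a=\sat(x+Ax/a)$. Then $\nu\in N_\Sset(p)$ and $A\bar x-\dot{\bar x}\in N_\Sset(\bar x)$. Also $\|\nu\|,\|\dot x\|\le\sqrt n\|A\|$. Therefore
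\[
\tfrac12\tfrac d{dt}\|x-\bar x\|^2\le\|A\|\|x-\bar x\|^2+(\bar x-p)^\top\nu+(p-x)^\top\nu\le\|A\|\|x-\bar x\|^2+\frac{n\|A\|^2}a.
\]
Gronwall's inequality and \eqref{eq:threshold} give $\|x(t_*)-\bar x(t_*)\|\le r$, so $x(t_*)\in\mathcal E$. Since $r\le\frac14$, we have $a\ge2\sqrt n\|A\|$, and \eqref{eq:cbf} equals $\dot x=Ax$ on $\mathcal E$. Every solution thus enters, by time $t_*$, an invariant neighbourhood of the origin in which it decays exponentially. This implies GES.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $A_1$ from Lemma \ref{lem:embedding}, and take $A_2$ and the fixed rational $a_2$ from Proposition \ref{prop:planar}. Put
\[
A=\operatorname{diag}\Big(A_1,\ \frac{a_0}{a_2}A_2\Big).
\]
This matrix is rational, Hurwitz, of fixed dimension and computable from $\TM$. Both \eqref{eq:cbf} and \eqref{eq:pds} split into two independent blocks. After rescaling time, Proposition \ref{prop:planar} shows that every gain $a\le a_0$ fails for the second block. Every finite gain in $[a_0,\tau]$ fails for the first. This proves item 1. If $\tau<\infty$, both blocks of the PDS are GES, and Proposition \ref{prop:transfer} completes item 2.
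\end{proof}

\end{document}
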